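\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[authoryear,round]{natbib}
\usepackage{algorithm,algpseudocode}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\im}{im}
\DeclareMathOperator{\spn}{span}
\DeclareMathOperator{\diag}{diag}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\EB}{\begin{bmatrix}E&B\end{bmatrix}}
\numberwithin{equation}{section}
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{assumption}{Assumption}[section]
\newtheorem{problem}{Problem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{theorem}{Theorem}[section]
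\newtheorem{corollary}{Corollary}[section]
\newtheorem{remark}{Remark}[section]
\newtheorem{example}{Example}[section]

\title{Output-feedback stabilization of linear port-Hamiltonian descriptor systems: a proof without condensed forms}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper concerns square, linear time-invariant descriptor systems without feedthrough that have a port-Hamiltonian (pH) representation, which need not be known.
Shi and Zhang determined when proportional-derivative output feedback can give such a system a regular, impulse-free, asymptotically stable pH closed loop of prescribed dynamical order.
We give a short, self-contained proof of their theorem, and of its counterpart for proportional feedback, under the original hypotheses.
The idea is to assign the image of the closed-loop leading matrix rather than its rank.
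One orthogonal projector shows which images can be assigned, one dissipation inequality shows which of them solve the problem, and the rank conditions follow by counting dimensions.
The proof also gives a closed formula for a symmetric derivative gain that can be evaluated without a pH representation.
\end{abstract}

\section{Introduction}
We study descriptor systems
\begin{equation}\label{sys}
E\dot x=Ax+Bu,\qquad y=Cx,
\end{equation}
with constant coefficients $E,A\in\R^{n\times n}$, $B\in\R^{n\times m}$ and $C\in\R^{m\times n}$.
None of these matrices is required to have full rank, and the pencil $sE-A$ may be singular.
The output feedback $u=-Ky-F\dot y+v$ turns \eqref{sys} into
\begin{equation}\label{loop}
E_F\dot x=A_Kx+Bv,\quad y=Cx,\qquad\text{where}\quad E_F=E+BFC,\quad A_K=A-BKC.
\end{equation}
One wants this closed loop to be regular, impulse-free and asymptotically stable, and one may also prescribe its dynamical order $\rank(E_F)$.
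If \eqref{sys} is port-Hamiltonian (pH) \citep{BMXZ,MU}, the closed loop should be pH as well.

For unstructured systems, regularization by feedback is classical \citep{OL,CCH}, and so is the use of subspaces to study derivative feedback \citep{LS}.
\citet{CMstab} solved the stabilization problem for systems given in explicit pH form, deriving their results on derivative feedback from a condensed form with six block rows.
\citet{CMreg} treated regularization without an explicit representation, including order assignment for completely observable systems, again by condensed forms.
\citet{SZ} then characterized stabilizability with a prescribed order in terms of $E,A,B,C$, assuming only that some pH representation exists.
Their Theorem~4.2 is the result that we reprove.

The proof in \citet{SZ} builds a five-block condensed form in six steps, refines it by block elimination, and tracks the unknown pH representation through these transformations.
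It also uses a rank theorem of \citet{CCH} and a theorem on proportional feedback, whose proof needs two more block reductions and a stability lemma of \citet{CMstab}.
Every earlier proof of order assignment for pH systems that we know relies on a condensed form.
We replace this machinery by the following three steps.

\begin{enumerate}
\item For a derivative gain that preserves the pH structure, solvability depends only on a rank test on the imaginary axis and on the subspace $\im E_F$ (Lemma~\ref{lem:fixed}).
\item When that test holds, structure-preserving gains assign exactly the subspaces between $E\ker C$ and $\im\EB$, and one formula gives a gain for each of them (Lemma~\ref{lem:image}).
\item It remains to choose a subspace between these two that meets a third subspace trivially. This is a dimension count (Theorem~\ref{thm:main}).
\end{enumerate}

The solvability criteria are those of Shi and Zhang, and our three theorems are numbered like theirs.
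The two tools are also known.
The first step is the usual damping-injection argument; for its eigenvector version see \citet{MMW} and \citet[Lemma~8]{CMstab}.
The projector in the second step comes from Krein's formula for the shorted operator \citep{Krein,Anderson,AT}.
Our contribution is the reduction to image assignment, together with the observation that the shorting can be carried out by an output feedback computed from the coefficients.
The proofs use only elementary linear algebra and depend on none of the cited results.

Section~\ref{sec:pre} states the problems.
Section~\ref{sec:P} carries out the first step and settles proportional feedback.
Section~\ref{sec:PD} carries out the other two steps and ends with a design procedure and an example.

\medskip\noindent\textbf{Notation.}
For a matrix $M$, we write $\im M$, $\ker M$, $M^T$, $M^*$ and $M^+$ for its image, kernel, transpose, conjugate transpose and Moore--Penrose inverse.
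The relations $M\ge0$ and $M>0$ include symmetry.
The columns of $S_\infty(M)$ and $T_\infty(M)$ are orthonormal bases of $\ker M$ and $\ker M^T$, respectively.
Empty matrices are allowed. They have rank zero, and a matrix with no columns has full column rank.

\section{Problem statement and preliminary results}\label{sec:pre}
We use the setting of \citet{SZ}.

\begin{definition}
A pair $(E,A)$ is \emph{regular} if $\det(sE-A)$ is not the zero polynomial.
A regular pair is \emph{impulse-free} if this polynomial has degree $\rank(E)$, and \emph{asymptotically stable} if it has no zero with $\Re(s)\ge0$.
A pair with all three properties is \emph{admissible}.
\end{definition}

\begin{definition}
A \emph{pH representation} of \eqref{sys} consists of $J,R,Q\in\R^{n\times n}$ and $G,P\in\R^{n\times m}$ with
\begin{gather*}
A=(J-R)Q,\qquad B=G-P,\qquad C=(G+P)^TQ,\\
Q^TE\ge0,\qquad Q^TJQ=-(Q^TJQ)^T,\qquad Q^TRQ\ge0,\qquad Q^TP=0.
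\end{gather*}
A system is \emph{pH} if it has such a representation.
\end{definition}

\begin{assumption}\label{ass}
System \eqref{sys} is pH.
\end{assumption}

We fix one representation for use in the proofs.
The solvability tests and the gains must be obtained from $E,A,B,C$ alone.

\begin{problem}\label{prob:P}
With $F=0$, find $K\in\R^{m\times m}$ such that $(E,A_K)$ is admissible and \eqref{loop} is pH.
\end{problem}

\begin{problem}\label{prob:PD}
Given an integer $r$, find $K,F\in\R^{m\times m}$ such that $(E_F,A_K)$ is admissible, $\rank(E_F)=r$, and \eqref{loop} is pH.
\end{problem}

In both problems the representation of the closed loop may be unrelated to the fixed one.
Both answers involve the condition
\begin{equation}\label{axis}
\rank\begin{bmatrix}sE-A&B\end{bmatrix}=\rank\begin{bmatrix}sE-A\\C\end{bmatrix}=n
\qquad\text{whenever }\Re(s)=0.
\end{equation}
The next proposition collects what we need from the representation.
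Part (ii) is an observation of \citet{SZ}.

\begin{proposition}\label{prop}
Under Assumption~\ref{ass}, the following hold.
\begin{enumerate}
\item[(i)] $C=B^TQ$, and for all $K\ge0$ and $x\in\C^n$,
\begin{equation}\label{diss}
\Re(x^*Q^TA_Kx)\le-(Cx)^*K(Cx).
\end{equation}
\item[(ii)] Condition \eqref{axis} implies that $Q$ is nonsingular.
\item[(iii)] If $K\ge0$ and $Q^TE_F\ge0$, then \eqref{loop} is pH.
\end{enumerate}
\end{proposition}
\begin{proof}
Since $P^TQ=0$, we have $C=G^TQ=B^TQ$. Hence
\[
A_K=\bigl(J-(R+BKB^T)\bigr)Q,\qquad Q^T(R+BKB^T)Q=Q^TRQ+C^TKC.
\]
These identities give \eqref{diss}, and they give (iii) with $R+BKB^T$ in place of $R$.
For (ii), note that $\ker Q\subseteq\ker A\cap\ker C$, which is zero by \eqref{axis} at $s=0$.
\end{proof}

We also need a classical test for impulses \citep{Dai,KNC}, whose proof we include.

\begin{lemma}\label{lem:imp}
A pair $(E,A)$ of real $n\times n$ matrices is regular and impulse-free if and only if $x=0$ is the only $x\in\R^n$ with $Ex=0$ and $Ax\in\im E$.
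\end{lemma}
\begin{proof}
Neither property is affected by changes of basis in the domain and the codomain, so let $E=\diag(I_\rho,0)$.
Let $A_{22}$ be the trailing square block of $A$ of order $n-\rho$.
The polynomial $\det(sE-A)$ has degree at most $\rho$, and its coefficient of $s^\rho$ is $\det(-A_{22})$.
Thus both properties say that $\ker A_{22}=\{0\}$.
\end{proof}

\section{Stabilization by proportional feedback}\label{sec:P}
Output feedback has no effect on the vectors of
\[
\cN=\ker E\cap\ker C.
\]
Indeed, $E_Fx=0$ and $A_Kx=Ax$ for all $x\in\cN$ and all gains.
Together with Lemma~\ref{lem:imp}, this suggests the following notion.

\begin{definition}
A subspace $\cV\subseteq\R^n$ is \emph{free} if $x=0$ is the only $x\in\cN$ with $Ax\in\cV$.
\end{definition}

We allow a fixed derivative gain in the next lemma, so that it serves both problems.

\begin{lemma}\label{lem:fixed}
Let Assumption~\ref{ass} hold and let $F\in\R^{m\times m}$.
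\begin{enumerate}
\item[(i)] If $(E_F,A_K)$ is admissible for some $K$, then \eqref{axis} holds and $\im E_F$ is free.
\item[(ii)] If \eqref{axis} holds, $\im E_F$ is free and $Q^TE_F\ge0$, then for every $K>0$ the pair $(E_F,A_K)$ is admissible and \eqref{loop} is pH.
\end{enumerate}
\end{lemma}
\begin{proof}
(i) For $\Re(s)=0$, the matrix $sE_F-A_K=(sE-A)+B(sF+K)C$ is nonsingular.
A left null vector of the first matrix in \eqref{axis}, or a right null vector of the second, annihilates it and is therefore zero.
This proves \eqref{axis}.
If $x\in\cN$ and $Ax\in\im E_F$, then $E_Fx=0$ and $A_Kx\in\im E_F$, so $x=0$ by Lemma~\ref{lem:imp}.

(ii) By Proposition~\ref{prop}, $Q$ is nonsingular and the closed loop is pH.

Suppose that $E_Fx=0$ and $A_Kx=E_Fw$ with $x,w\in\R^n$. As $Q^TE_F$ is symmetric,
\[
x^TQ^TA_Kx=x^TQ^TE_Fw=w^TQ^TE_Fx=0,
\]
and \eqref{diss} forces $Cx=0$.
Then $Ex=E_Fx=0$ and $Ax=A_Kx\in\im E_F$.
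Since $\im E_F$ is free, $x=0$.
By Lemma~\ref{lem:imp}, the pair is regular and impulse-free.

Now suppose that $A_Kx=sE_Fx$ with $x\in\C^n$ and $s=\alpha+i\omega$, where $\alpha\ge0$ and $\omega\in\R$. By \eqref{diss},
\[
0\le\alpha\,x^*Q^TE_Fx\le-(Cx)^*K(Cx).
\]
Hence $Cx=0$, and consequently $Ax=sEx$ and $\alpha\,x^*Q^TEx=0$.
Since $Q^TE\ge0$ and $Q$ is nonsingular, $\alpha Ex=0$.
Thus $(i\omega E-A)x=0$ and $Cx=0$, and \eqref{axis} gives $x=0$.
The pair is therefore asymptotically stable.
\end{proof}

\begin{theorem}[Shi and Zhang]\label{thm:P}
Under Assumption~\ref{ass}, statements (a) and (b) are equivalent.
\begin{enumerate}
\item[(a)] Problem~\ref{prob:P} has a solution.
\item[(b)] Condition \eqref{axis} holds, and
\begin{equation}\label{rankP}
\rank\begin{bmatrix}E&A\\0&E\\0&C\end{bmatrix}=n+\rank(E).
\end{equation}
\end{enumerate}
In that case every $K>0$ is a solution.
\end{theorem}
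\begin{proof}
The kernel of the matrix in \eqref{rankP} consists of the pairs $(w,x)$ with $x\in\cN$ and $Ax=-Ew$.
It contains $\ker E\times\{0\}$, which has codimension $n+\rank(E)$ in $\R^{2n}$.
So \eqref{rankP} says that the kernel contains nothing else, that is, that $\im E$ is free.
Now apply Lemma~\ref{lem:fixed} with $F=0$.
\end{proof}

\section{Proportional and derivative feedback with prescribed rank}\label{sec:PD}
In view of Lemma~\ref{lem:fixed}, we ask which subspaces occur as $\im E_F$. Put
\[
\cL=E\ker C,\qquad \cM=\im\EB.
\]
Since $E_F=E+BFC$ agrees with $E$ on $\ker C$, every $F$ satisfies
\begin{equation}\label{between}
\cL\subseteq\im E_F\subseteq\cM.
\end{equation}
For nonsingular $Q$ there is no other restriction, even if we insist on $Q^TE_F\ge0$.

\begin{lemma}\label{lem:image}
Let Assumption~\ref{ass} hold with $Q$ nonsingular.
\begin{enumerate}
\item[(i)] $\dim\cL=\rank\EB-\rank(B)$.
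\item[(ii)] Let $\cV$ be a subspace with $\cL\subseteq\cV\subseteq\cM$, let $Y$ be any real matrix with $\ker Y=\cV$, and set
\begin{equation}\label{gain}
H=Y(E+BC)C^+,\qquad F=I_m-H^T(YBH^T)^+H.
\end{equation}
Then $F$ is symmetric, $Q^TE_F\ge0$ and $\im E_F=\cV$.
\end{enumerate}
\end{lemma}
\begin{proof}
We use the relations $CQ^{-1}=B^T$ and $EQ^{-1}=Q^{-T}(Q^TE)Q^{-1}\ge0$.
They give
\begin{equation}\label{kernels}
Q\ker C=\ker B^T,\qquad Q\cN=\ker(EQ^{-1})\cap\ker B^T=\cM^\perp.
\end{equation}

(i) The restriction of $E$ to $\ker C$ has image $\cL$ and kernel $\cN$.
By \eqref{kernels}, $\dim\cL=(n-\rank(B))-(n-\dim\cM)$.

(ii) Let $D\ge0$ be the square root of
\[
(E+BC)Q^{-1}=EQ^{-1}+BB^T.
\]
Both summands are positive semidefinite, so $\ker D=\cM^\perp$ by \eqref{kernels}, and $\im D=\cM$.

Since $\cL\subseteq\ker Y$, the matrix $Y(E+BC)$ vanishes on $\ker C=\im(I-C^+C)$.
Hence $Y(E+BC)=HC$, and multiplication by $Q^{-1}$ on the right gives $YD^2=HB^T$.
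With $X=YD$ we obtain $BH^T=DX^T$ and $YBH^T=XX^T$.
Thus $F$ is symmetric, and
\[
E_FQ^{-1}=D^2-BH^T(XX^T)^+HB^T=D\Pi D,\qquad \Pi=I-X^T(XX^T)^+X.
\]
Here $\Pi$ is the orthogonal projector onto $\ker X=\{z:Dz\in\cV\}$, so $D\Pi D=(D\Pi)(D\Pi)^T$.
It follows that $Q^TE_F=Q^T(D\Pi D)Q\ge0$ and
\[
\im E_F=\im(D\Pi)=\cV\cap\im D=\cV\cap\cM=\cV.\qedhere
\]
\end{proof}

\begin{remark}
The matrix $D\Pi D$ is Krein's expression for the operator $D^2$ shorted to $\cV$ \citep{Krein,AT}.
In \eqref{gain}, the term $I_m$ enlarges the image of $E$ to all of $\cM$, and the second term cuts it down to $\cV$.
The inclusion $\cL\subseteq\cV$ is what makes the second term an output feedback.
Although $D$ depends on $Q$, the gain does not.
\end{remark}

The attainable orders can now be read off.

\begin{theorem}[Shi and Zhang]\label{thm:rank}
Let Assumption~\ref{ass} hold with $Q$ nonsingular, and let $r$ be an integer.
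There is a gain $F$ such that $\rank(E_F)=r$ and \eqref{loop} with $K=0$ is pH if and only if
\begin{equation}\label{range}
\rank\EB-\rank(B)\le r\le\rank\EB.
\end{equation}
\end{theorem}
\begin{proof}
By Lemma~\ref{lem:image}(i), condition \eqref{range} reads $\dim\cL\le r\le\dim\cM$.
It is necessary by \eqref{between}.
For sufficiency, apply Lemma~\ref{lem:image}(ii) to any $r$-dimensional subspace between $\cL$ and $\cM$, and use Proposition~\ref{prop}(iii).
\end{proof}

We come to the main theorem. As in \citet{SZ}, let
\[
T_a=T_\infty\bigl(ES_\infty(C)\bigr),\qquad
S_b=S_\infty\left(\begin{bmatrix}E\\ T_\infty\bigl(\EB\bigr)^TA\\ C\end{bmatrix}\right).
\]

\begin{theorem}[Shi and Zhang]\label{thm:main}
Let Assumption~\ref{ass} hold and let $r$ be an integer. Statements (a) and (b) are equivalent.
\begin{enumerate}
\item[(a)] Problem~\ref{prob:PD} has a solution.
\item[(b)] The coefficients satisfy
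\begin{enumerate}
\item[(i)] $T_a^TAS_b$ has full column rank;
\item[(ii)] condition \eqref{axis};
\item[(iii)] $\rank\EB-\rank(B)\le r\le\rank\EB-\rank(T_a^TAS_b)$.
\end{enumerate}
\end{enumerate}
In that case there is a symmetric $F$ of the form \eqref{gain}, constructed from $E,A,B,C$ and $r$, that solves the problem together with every $K>0$.
\end{theorem}
\begin{proof}
The definitions of $T_a$ and $S_b$ say that
\begin{equation}\label{TaSb}
\ker T_a^T=\cL,\qquad \im S_b=\{x\in\cN:Ax\in\cM\}.
\end{equation}
Put $\cW=\im(AS_b)\subseteq\cM$.
By \eqref{TaSb}, a subspace $\cV\subseteq\cM$ is free exactly when $AS_bz\in\cV$ implies $z=0$. That is, for $\cV\subseteq\cM$,
\begin{equation}\label{free}
\cV\text{ is free}\iff AS_b\text{ has full column rank and }\cV\cap\cW=\{0\}.
\end{equation}
Taking $\cV=\cL=\ker T_a^T$, we see that (i) holds if and only if $\cL$ is free.
In that case $\rank(T_a^TAS_b)=\dim\cW$, since both equal the number of columns of $S_b$.
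If (ii) holds as well, then $Q$ is nonsingular by Proposition~\ref{prop}(ii), so Lemma~\ref{lem:image} applies and (iii) becomes
\begin{equation}\label{count}
\dim\cL\le r\le\dim\cM-\dim\cW.
\end{equation}

(a) $\Rightarrow$ (b).
Let $K,F$ be a solution and put $\cV=\im E_F$, so that $\dim\cV=r$.
By Lemma~\ref{lem:fixed}(i), condition (ii) holds and $\cV$ is free.
By \eqref{between}, $\cL\subseteq\cV\subseteq\cM$.
Hence $\cL$ is free, which is (i).
By \eqref{free}, the sum $\cV+\cW\subseteq\cM$ is direct, and \eqref{count} follows.

(b) $\Rightarrow$ (a).
By (i) and \eqref{free}, $AS_b$ has full column rank and $\cM=\cL\oplus\cW\oplus\cU$ for some subspace $\cU$.
By \eqref{count}, $\cU$ contains a subspace $\cU_0$ of dimension $r-\dim\cL$.
Then $\cV=\cL\oplus\cU_0$ has dimension $r$ and is free by \eqref{free}.
Lemma~\ref{lem:image}(ii) gives a symmetric $F$ with $\im E_F=\cV$ and $Q^TE_F\ge0$.
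By Lemma~\ref{lem:fixed}(ii), this $F$ and any $K>0$ solve Problem~\ref{prob:PD}.
\end{proof}

\begin{remark}
In Theorems~\ref{thm:P} and~\ref{thm:main}, the proof of necessity never used that the closed loop is pH, and the proof of sufficiency used only the second matrix in \eqref{axis}.
Under Assumption~\ref{ass}, both equivalences therefore remain true if the pH requirement on the closed loop is removed from (a), or if the test on $\begin{bmatrix}sE-A&B\end{bmatrix}$ is removed from (b).
\end{remark}

We also recover Corollary~4.2 of \citet{SZ}.

\begin{corollary}
Under Assumption~\ref{ass}, Problem~\ref{prob:PD} is solvable for every integer $r$ in \eqref{range} if and only if \eqref{axis} holds and
\begin{equation}\label{all}
\rank\begin{bmatrix}E&0&0\\A&E&B\\C&0&0\end{bmatrix}=n+\rank\EB.
\end{equation}
\end{corollary}
\begin{proof}
Conditions (i) and (iii) of Theorem~\ref{thm:main} hold for every such $r$ exactly when $T_a^TAS_b$ has both full column rank and rank zero, that is, when $S_b$ has no columns.
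The kernel of the matrix in \eqref{all} consists of the triples $(x,w,u)$ with $x\in\cN$ and $Ew+Bu=-Ax$.
By \eqref{TaSb}, it has dimension $\rank(S_b)+(n+m-\dim\cM)$.
The matrix therefore has rank $n+\dim\cM-\rank(S_b)$, so \eqref{all} also says that $S_b$ has no columns.
\end{proof}

Algorithm~\ref{alg} records the construction in the proof of Theorem~\ref{thm:main}.

\begin{algorithm}[ht]
\caption{Feedback design by image assignment}\label{alg}
\begin{algorithmic}[1]
\Require coefficients $E,A,B,C$ of a pH system and an integer $r$
\Ensure a solution $K,F$ of Problem~\ref{prob:PD}, if there is one
\State Test (b) of Theorem~\ref{thm:main}, and stop if it fails.
\State Extend a basis of $E\ker C$, together with the columns of $AS_b$, to a basis of $\im\EB$.
\State Let the columns of $U$ be $r-\dim(E\ker C)$ of the added vectors.
\State Set $Y=T_\infty\bigl([\,ES_\infty(C)\ \ U\,]\bigr)^T$.
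\State Return $F$ from \eqref{gain} and any $K>0$.
\end{algorithmic}
\end{algorithm}

\begin{example}
Let $e_1,e_2,e_3$ be the standard basis of $\R^3$, and take
\[
E=\begin{bmatrix}1&0&0\\0&1&0\\0&0&0\end{bmatrix},\quad
A=\begin{bmatrix}0&0&1\\0&0&0\\-2&-1&0\end{bmatrix},\quad
B=\begin{bmatrix}1&0\\0&1\\0&0\end{bmatrix},\quad
C=\begin{bmatrix}2&1&0\\1&1&0\end{bmatrix}.
\]
Assumption~\ref{ass} holds with $Q=\begin{bmatrix}C^T&e_3\end{bmatrix}$, $J=e_1e_3^T-e_3e_1^T$, $R=0$, $G=B$ and $P=0$, but the design does not use these matrices.
We have $\cN=\ker C=\spn\{e_3\}$.
Condition \eqref{axis} holds because $(sE-A)e_3=-e_1$ and the last row of $sE-A$ is nonzero.
Since $Ae_3\in\im E$, the subspace $\im E$ is not free, and proportional feedback alone cannot succeed.

Here $\cL=\{0\}$, $\cW=\spn\{e_1\}$ and $\cM=\spn\{e_1,e_2\}$, and $\cL$ is free.
So Problem~\ref{prob:PD} is solvable exactly for $r=0$ and $r=1$.
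For $r=1$, choose $\cV=\spn\{e_2\}$ and $Y=\begin{bmatrix}e_1&e_3\end{bmatrix}^T$. Formula \eqref{gain} gives
\[
H=\begin{bmatrix}2&-1\\0&0\end{bmatrix},\qquad
F=\begin{bmatrix}-1&1\\1&1/2\end{bmatrix},\qquad
E_F=\frac52\begin{bmatrix}0&0&0\\1&1&0\\0&0&0\end{bmatrix}.
\]
With $K=I_2$ we find $\det(sE_F-A_K)=\frac52s+1$, which confirms that the closed loop is admissible and has order one.
\end{example}

\section{Conclusion}
For a pH system satisfying \eqref{axis}, stabilization with order $r$ amounts to finding a free $r$-dimensional subspace between $E\ker C$ and $\im\EB$.
The criteria of Shi and Zhang state when such a subspace exists.
Given one, formula \eqref{gain} supplies the derivative gain, and any positive definite matrix serves as the proportional gain.
All statements here concern exact arithmetic.
Orthogonal condensed forms were also designed with numerical reliability in mind, and we have not analyzed how \eqref{gain} behaves under rounding errors.

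\end{document}
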